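\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathrm{one}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Concordant Near-optimal Treatment Recommendations: A Square-root Threshold and Minimax Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent One reason to offer a patient several near-optimal treatments is that the estimated best treatment changes from one study to the next. We determine how many alternatives are needed to remove this conflict. Two independent studies of one population each list at most $m$ of $k$ treatments per patient. Every listed treatment must be within a factor $1+\eps$ of the best, and the two lists must overlap. We assume bounded outcomes, $\beta$-H\"older mean outcomes in $p$ covariates that are bounded away from zero, and a design density bounded above and below. The studies may use different rules and share a random seed. Let $M=\eps^{-p/\beta}$. For fixed $k$ and $m\ge2$, and small $\eps$ and $\rho$, the minimax sample size for succeeding on all patients with probability $1-\rho$ is of order $M\eps^{-2}\ln(M/\rho)$ if $m\ge\sqrt k$, and of order $M\eps^{-2}(M/\rho)^{2/m^2}$ if $m<\sqrt k$. In the first case overlap costs only a constant factor and no seed is needed. In the second case, without a seed, the worst-case failure probability is at least $1-m^2/k$ at every sample size. If both studies must use the same rule, the same sample sizes hold with $m^2$ replaced, in the threshold and in the exponent, by an integer between $m(m+1)/2$ and $m^2-m+1$.
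\end{abstract}

\section{Introduction}

An individualized treatment recommendation (ITR) chooses a treatment from a patient's covariates. It can be estimated by modeling the outcome \citep{qian} or by weighted classification, as in outcome weighted learning \citep{zhao}. With either approach, sampling noise decides the recommendation when the leading treatments are nearly tied. Two well-conducted studies may then give the same patient conflicting advice.

Several authors have proposed reporting a set of treatments \citep{laber,fuentes}. Our starting point is the alternative individualized treatment recommendation (A-ITR) of \citet{meng}, which collects the treatments whose mean outcome is within a factor $c$ of the best. The instability of the estimated ranking is the first motivation they give. Their convergence rates concern a surrogate risk, and leave open how much stability the alternatives provide and how many of them are needed.

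A natural requirement is that the lists from two studies overlap, so that a patient can follow both. \citet{soloff} proposed overlap as a criterion for stable classification, and obtained it with the inflated argmax. That rule lists all $k$ options at a tie, as does the plug-in A-ITR. At the other extreme, replicable learning \citep{ilps} asks two studies with a shared random seed to return the same single answer. To do so with probability $1-\rho$ multiplies the sample size by about $\rho^{-2}$, even for a single prediction \citep{hiy}. Answering many questions at once costs a further factor of about their number \citep{bun,hikly,banihashem}. To our knowledge, the range between one option and $k$ options has not been characterized.

In this paper we characterize it, up to constant factors, for a fixed number of treatments in a bounded H\"older regression model. For lists of length $m\ge2$, one integer $D$ governs the answer. It equals $m^2$ when an original study and its replication may use different rules. It is within a factor of two of $m^2$ when they must use the same rule. There are three findings.
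\begin{enumerate}
\item If $k\le D$, overlap is attained without a seed, at the order of sample size that near-optimality alone requires. Thus about $\sqrt k$ alternatives suffice, even when all $k$ treatments are tied.
\item If $k>D$ and there is no seed, the worst-case failure probability for a given patient stays bounded away from zero as the sample grows.
\item If $k>D$ and there is a seed, the factor $\rho^{-2}$ of replicable learning becomes $\rho^{-2/D}$. To cover all patients at once, it becomes $(M/\rho)^{2/D}$, where $M$ is the effective number of patient subgroups. Both orders are optimal.
\end{enumerate}

Several ingredients are borrowed. The square and triangular patterns behind our rules are classical intersecting families, used as quorum systems in distributed computing \citep{erdos,peleg}. The square root also appears in the load bound of \citet{naor}. The additional difficulty here is that each study may list only near-optimal treatments, and the studies disagree about which those are. Topological lower bounds were brought to replicability by \citet{chase} and \citet{dixon}. Their ``list'' is the unobserved set of likely outputs of an algorithm, whereas ours is reported to the patient. Our bound on $D$ pairs a topological argument with the fractional matching bound of Lov\'asz \citep[see][]{furedi}, a pairing also used by \citet{kaiser}. Our lower bound for all patients uses a Sobolev inequality, in a role similar to that of isoperimetry in \citet{hikly}.

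Section~\ref{sec:bg} gives the background. Section~\ref{sec:method} defines the problem and constructs the selection rules, and Section~\ref{sec:impl} turns them into estimators. Section~\ref{sec:theory} states the main theorems, and Section~\ref{sec:con} concludes. The proofs are in the supplementary materials at the end.

\section{Background}\label{sec:bg}

\subsection{Alternative Individualized Treatment Recommendation}

A patient has covariates $X\in[0,1]^p$, receives a treatment $A\in[k]=\{1,\dots,k\}$, $k\ge2$, and has an outcome $Y\ge0$, with smaller values being better. Write $\mu_j(x)=\E(Y\mid X=x,A=j)$ and $\mu_{(1)}(x)=\min_j\mu_j(x)$. Without unmeasured confounding, $\mu_j(x)$ is the mean potential outcome under treatment $j$. The optimal A-ITR of \citet{meng}, with $c=1+\eps$, is
\[
\phi^*(x)=\{j:\mu_j(x)\le(1+\eps)\mu_{(1)}(x)\}.
\]
This set may contain all $k$ treatments. We look for short sublists of it.

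\subsection{Two Classical Results}

Let $\Delta_K=\{w\in[0,1]^K:\sum_jw_j=1\}$, a simplex of dimension $K-1$. The KKM lemma \citep{kkm} concerns closed sets $C_1,\dots,C_K\subseteq\Delta_K$. If every $w\in\Delta_K$ lies in some $C_j$ with $w_j>0$, then the sets have a common point.

The Sobolev--Poincar\'e inequality \citep[see][]{mazya} concerns a convex body $\Omega\subset\R^D$, $D\ge3$, with its uniform probability measure. For every Lipschitz function $\Phi$ on $\Omega$,
\begin{equation}\label{eq:sobolev}
\Big(\int\Big|\Phi-\int\Phi\Big|^{2D/(D-2)}\Big)^{(D-2)/D}\le C_\Omega\int\|\nabla\Phi\|_2^2 .
\end{equation}

\section{Methodology}\label{sec:method}

\subsection{Concordance Framework}

Studies $s=1,2$ observe independent samples, each made of $n$ independent copies of $(X,A,Y)\sim P$. A \emph{protocol of length $m$} is a pair of measurable rules. Rule $s$ assigns to each $x$ a nonempty list $\hat\phi_s(x)\subseteq[k]$ of at most $m$ treatments. It may use sample $s$, private randomness, and a seed $\xi$ that both studies know. The seed is independent of the data, and its law does not depend on $P$. A protocol is \emph{symmetric} if the two rules are the same, and \emph{unseeded} if it does not use $\xi$.

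The protocol fails at $x$ if it lists a treatment that is not near-optimal, or if the lists are disjoint:
\[
F(x)=\{\hat\phi_1(x)\cup\hat\phi_2(x)\not\subseteq\phi^*(x)\}\ \cup\ \{\hat\phi_1(x)\cap\hat\phi_2(x)=\emptyset\}.
\]
The risks for one new patient and for all patients are
\[
R^{\one}(P)=\int\Pr\{F(x)\}\,dP_X(x),\qquad R^{\all}(P)=\Pr\Big\{\bigcup_xF(x)\Big\},
\]
the latter read as an outer probability if necessary. The problem has the following deterministic core.

\begin{definition}\label{def:sel}
An \emph{$m$-selector} on $\Delta_K$ is a pair of Borel maps $\sigma_1,\sigma_2$ from $\Delta_K$ to the nonempty subsets of $[K]$ of size at most $m$ such that, for some $\lambda\in(0,1]$,
\begin{enumerate}
\item[\rm(S1)] $w_j\ge\lambda$ whenever $j\in\sigma_1(w)\cup\sigma_2(w)$;
\item[\rm(S2)] $\sigma_1(w)\cap\sigma_2(w')\ne\emptyset$ whenever $\|w-w'\|_\infty\le\lambda$.
\end{enumerate}
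The \emph{capacity} $D(m)$ is the largest $K$ for which an $m$-selector exists. The \emph{symmetric capacity} $D^{\sym}(m)$ is the largest $K$ for which one exists with $\sigma_1=\sigma_2$.
\end{definition}

Condition (S2) is a two-rule form of the compatibility condition of \citet{soloff}. Condition (S1) prevents the rules from agreeing on an option that has no support.

\subsection{Selection Rules}

\subsubsection{Square and Triangular Rules}

Partition $[k]$ in advance into groups $G_1,\dots,G_m$, some possibly empty. Given scores $u\in\R^k$, the \emph{leader} of a nonempty set of treatments is its member of lowest score, with ties broken by index. Let $G_{i(u)}$ be the group that contains the leader of $[k]$. For a tolerance $t>0$, put $I_t(u)=\{j:u_j\le\min_iu_i+t\}$.

If $k\le m^2$, take $|G_i|\le m$. The \emph{square rule} is
\[
S_1(u)=I_t(u)\cap\{\text{leaders of the groups}\},\qquad S_2(u)=I_t(u)\cap G_{i(u)} .
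\]
If $k\le m(m+1)/2$, we may instead take $|G_i|\le m+1-i$. The \emph{triangular rule} is
\[
S_1(u)=S_2(u)=I_t(u)\cap\big(G_{i(u)}\cup\{\text{leaders of }G_i:i<i(u)\}\big).
\]
All these lists contain the leader of $[k]$ and have at most $m$ members.

\begin{proposition}\label{prop:group}
For either rule, $S_1(u)\cap S_2(u')\ne\emptyset$ whenever $\|u-u'\|_\infty\le t/2$.
\end{proposition}

\subsubsection{Rank Rule}

When there are more candidates than the capacity allows, we apply a selector to the gaps between ranks. Fix $a>0$ and an $m$-selector on $\Delta_D$ with constant $\lambda$. Take a finite or infinite sequence of more than $D$ candidates. Suppose only finitely many scores lie below any given level, and order the scores as $u_{(1)}\le u_{(2)}\le\cdots$. Define
\[
v_i=\min\{u_{(i)}-u_{(1)},a\},\qquad W(u)=v_{D+1},\qquad w_i=\frac{v_{i+1}-v_i}{W(u)}\quad(i\le D).
\]
If $W(u)>0$, then $w\in\Delta_D$. For each $i\in\sigma_s(w)$, study $s$ takes the $i$ candidates of lowest score and returns the one that comes first in the fixed sequence. This is well defined because $w_i>0$ implies $u_{(i)}<u_{(i+1)}$. If $W(u)=0$, it returns the first candidate of lowest score.

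\begin{proposition}\label{prop:rank}
The rank rule returns at most $m$ candidates, each with score at most $u_{(1)}+a$. Suppose studies 1 and 2 have scores $u$ and $u'$, with $\|u-u'\|_\infty\le\tau$ and $W(u)>6\tau/\lambda$. Then they return a common candidate.
\end{proposition}

So when $\tau$ is small relative to $a$, the rule can fail only if $D+1$ candidates are nearly tied for first place. By comparison, simply listing the best $m$ can fail when $2m$ are nearly tied.

\section{Implementations}\label{sec:impl}

\subsection{Regression-based Protocols}\label{sec:reg}

Let $\beta>0$ be the smoothness of the mean outcomes, and put $a=\eps/10$. Divide $[0,1]^p$ into equal cubes of side $h\asymp\eps^{1/\beta}$; the constant is specified in Section~\ref{app:upper}. On a cube $Q$, let $V$ be the space of $k$-tuples of polynomials of degree less than $\beta$, with norm $\|g\|_Q=\max_j\sup_{x\in Q}|g_j(x)|$. Study $s$ computes the least squares fit $\hat\mu^{(s)}\in V$, separately for each treatment. It uses zero when a fit is not unique.

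\medskip\noindent\textbf{Protocol I.} At each $x$, apply the square or triangular rule to $\hat\mu^{(s)}(x)$ with $t=4a$.

\medskip\noindent\textbf{Protocol II.} On each cube, fix and enumerate a maximal subset $\mathcal G\subset V$ whose members are at distance at least $a$ from each other. The seed consists of independent variables $\xi_g$, $g\in\mathcal G$, uniform on $[0,a]$. Study $s$ applies the rank rule to the scores
\[
u_g^{(s)}=\|\hat\mu^{(s)}-g\|_Q+\xi_g .
\]
For each returned model $g$, it lists the treatment $\argmin_jg_j(x)$ at $x\in Q$, with ties broken by index.

\medskip
In Protocol II, one common model gives overlap on the whole cube. The random perturbation makes near ties unlikely, as in \citet{kalai}.

\subsection{Classification-based Protocols}

The triangular rule can also be placed on top of outcome weighted learning or any other ITR method. Each study splits its sample into $B$ parts of size $n_0$ and fits an ITR $\hat d$ independently on each part. Let $w_j(x)$ be the fraction of these fits that recommend $j$ at $x$. The study applies the triangular rule to $-w(x)$ with $t=1/(2k)$.

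\begin{proposition}\label{prop:vote}
Let $k\le m(m+1)/2$, let $P$ be any law with bounded outcomes, and let $r_0=\E\{\mu_{\hat d(X)}(X)-\mu_{(1)}(X)\}$ be the expected regret of one fit. For every $x$, the lists $\hat\phi_1(x)$ and $\hat\phi_2(x)$ are disjoint with probability at most $2k\exp\{-B/(32k^2)\}$. Moreover,
\[
\E\Big\{\max_{j\in\hat\phi_s(X)}\mu_j(X)-\mu_{(1)}(X)\Big\}\le2kr_0 .
\]
\end{proposition}

\section{Statistical Learning Theory}\label{sec:theory}

\subsection{Capacity}

\begin{theorem}\label{thm:cap}
For every $m\ge1$, $D(m)=m^2$ and $m(m+1)/2\le D^{\sym}(m)\le m^2-m+1$.
\end{theorem}

Hence the square rule is optimal. The theorem also gives $D^{\sym}(1)=1$ and $D^{\sym}(2)=3$.

\subsection{Minimax Sample Sizes}

Fix $\beta,L>0$ and $0<b\le1/k$. Let $\mathcal P$ be the set of laws that satisfy the following assumptions.

\begin{assumption}\label{asp:bd}
$0\le Y\le3$ and $1\le\mu_j\le2$ for every $j$. The density of $(X,A)$ with respect to Lebesgue measure times counting measure lies in $[b,1/b]$.
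\end{assumption}

\begin{assumption}\label{asp:holder}
With $\beta_0=\lceil\beta\rceil-1$, each $\mu_j$ is $\beta_0$ times continuously differentiable. Its partial derivatives of order $\beta_0$ are H\"older continuous with exponent $\beta-\beta_0$ and constant $L$.
\end{assumption}

Protocols may depend on $(\beta,L,b,\eps)$, but they do not know the design density. Let $n^{\one}(\eps,\rho)$ be the smallest $n$ for which a protocol of length $m$ has $\sup_{P\in\mathcal P}R^{\one}(P)\le\rho$, and define $n^{\all}(\eps,\rho)$ in the same way. The results below cover two cases at once:
\[
D=m^2\ \text{ if all protocols are allowed},\qquad D=D^{\sym}(m)\ \text{ if only symmetric ones are.}
\]
Here and in the proofs, positive constants $C,\kappa,\eps_0,\rho_0$, and those implied by $\asymp$, depend only on $(k,m,p,\beta,L,b)$. The values of $C$ and $\kappa$ may change from line to line.

\begin{theorem}\label{thm:main}
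Let $m\ge2$ and $M=\eps^{-p/\beta}$. Under Assumptions~\ref{asp:bd} and~\ref{asp:holder}, the following hold uniformly over $0<\eps\le\eps_0$ and $0<\rho\le\rho_0$.
\begin{enumerate}
\item[\rm(a)] If $k\le D$, then
\[
n^{\one}\asymp\frac{M}{\eps^2}\ln\frac1\rho,\qquad n^{\all}\asymp\frac{M}{\eps^2}\ln\frac M\rho .
\]
The upper bounds are attained without a seed. The lower bounds hold even if the length and overlap requirements are dropped.
\item[\rm(b)] If $k>D$, then
\[
n^{\one}\asymp\frac{M}{\eps^2}\Big(\frac1\rho\Big)^{2/D},\qquad n^{\all}\asymp\frac{M}{\eps^2}\Big(\frac M\rho\Big)^{2/D}.
\]
The upper bounds are attained by Protocol II with an $m$-selector on $\Delta_D$.
\end{enumerate}
\end{theorem}

The capacity is therefore both the location of the threshold and the exponent beyond it. Once $k>D$, further treatments change only the constants. Solving for $\eps$ gives the smallest usable near-optimal parameter.

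\begin{corollary}
Fix $m\ge2$ and $\rho\le\rho_0$. As $n\to\infty$, the infimum of the values of $\eps$ for which some protocol of length $m$ has $\sup_{P\in\mathcal P}R^{\all}(P)\le\rho$ is of order
\[
(\ln n/n)^{\beta/(2\beta+p)}\quad\text{if }k\le D,\qquad n^{-\beta/(2\beta+p+2p/D)}\quad\text{if }k>D.
\]
\end{corollary}

\textsc{Remark.} For a conventional ITR ($m=1$), our argument gives $n^{\all}\ge\kappa M^2\eps^{-2}\rho^{-2}$; see Section~\ref{app:lower}. This is the analogue of the known quadratic cost of replicability \citep{bun,hikly}, and we record it only for comparison. Offering a second treatment lowers the factor multiplying $M\eps^{-2}$ from at least order $M/\rho^2$ to at most order $(M/\rho)^{1/2}$, or $(M/\rho)^{2/3}$ for symmetric protocols.

\subsection{Protocols without a Seed}

\begin{theorem}\label{thm:noseed}
Let $m\ge1$, $k>D$ and $0<\eps\le1/(4k)$. For every $n$, every $x$ and every unseeded protocol of length $m$,
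\[
\sup_{P\in\mathcal P}R^{\all}(P)\ \ge\ \sup_{P\in\mathcal P}\Pr\{F(x)\}\ \ge\ \max\{4^{-k},\,1-m^2/k\}.
\]
\end{theorem}

For example, the diabetes study in \citet{meng} has $k=4$. Over $\mathcal P$, lists of two treatments give vanishing risk $R^{\all}$ without a seed if the original study and the replication take different roles. If they must use one unseeded rule, three treatments are necessary and sufficient.

\section{Conclusion}\label{sec:con}

We have measured how far alternative treatments protect a patient from conflicting recommendations. In the H\"older model, about $\sqrt k$ alternatives give concordance at no cost in the order of the sample size. Shorter lists need a seed to cover all patients, and they pay a polynomial price whose exponent is of order $m^{-2}$.

Some questions remain. First, for $m\ge3$ we have determined $D^{\sym}(m)$ only within a factor of two. Second, our constants depend on $k$, and Protocol II is not designed to be computationally efficient when $k$ or $p$ is large. Third, we have assumed known smoothness and a common population. Finally, one could ask for a treatment common to three or more studies.

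\appendix
\section*{Supplementary Materials}

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
For the triangular rule we may assume by symmetry that $i(u')\le i(u)$. For either rule, let $j_0$ be the leader of $[k]$ under $u'$, and let $j$ be the leader of $G_{i(u')}$ under $u$. Since $j_0\in G_{i(u')}$,
\[
u_j\le u_{j_0}\le\min_iu'_i+t/2 .
\]
It follows that $u_j\le\min_iu_i+t$ and $u'_j\le\min_iu'_i+t$. Thus $j\in I_t(u)\cap I_t(u')$, and the definitions give $j\in S_1(u)\cap S_2(u')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
If $i\in\sigma_s(w)$, then $v_i<v_{i+1}\le a$, so $u_{(i)}<u_{(1)}+a$. This proves the first claim, the case $W(u)=0$ being immediate.

For the second claim, each order statistic moves by at most $\tau$, so $|v_i-v_i'|\le2\tau$. In particular $W(u')>0$, and
\[
|w_i-w_i'|\le\frac{|(v_{i+1}-v_i)-(v'_{i+1}-v'_i)|+w_i'\,|W(u')-W(u)|}{W(u)}\le\frac{6\tau}{W(u)}<\lambda .
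\]
By (S2) there is an $i\in\sigma_1(w)\cap\sigma_2(w')$. By (S1), $u_{(i+1)}-u_{(i)}\ge\lambda W(u)>2\tau$. Hence the $i$ candidates of lowest score form the same set under $u$ and $u'$. Both studies return its first member.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
The difference between the two studies' vote shares for $j$ is an average of $B$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $1/(4k)$ in absolute value with probability at most $2\exp\{-B/(32k^2)\}$. A union bound and Proposition~\ref{prop:group} give the first claim.

Every listed $j$ has $w_j(x)\ge1/k-t=1/(2k)$. Hence
\[
\max_{j\in\hat\phi_s(x)}\mu_j(x)-\mu_{(1)}(x)\le2k\sum_jw_j(x)\{\mu_j(x)-\mu_{(1)}(x)\}.
\]
Taking expectations gives the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}

Apply the square or triangular rule on $[K]$ to $u=-w$, with $t=1/(2K)$. Every listed $j$ has $w_j\ge1/(2K)$. By Proposition~\ref{prop:group} we obtain a selector with $\lambda=1/(4K)$. This proves both lower bounds.

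Conversely, take an $m$-selector on $\Delta_K$. Cover $\Delta_K$ by finitely many open sup-norm balls of radius $\lambda/2$ with centers $z\in\Delta_K$. Let $(\psi_z)$ be a continuous partition of unity subordinate to this cover. Define a continuous map $H:\Delta_K\to\Delta_K$ by
\[
H_j(w)=\sum_z\psi_z(w)\,\frac{\mathbf 1\{j\in\sigma_1(z)\}}{|\sigma_1(z)|}.
\]
By (S1), $H_j(w)>0$ implies $w_j>0$. So the closed sets $\{w:H_j(w)\ge1/K\}$ satisfy the KKM condition. At a common point $w$ of these sets, $H_j(w)=1/K$ for all $j$.

Let $\mathcal F=\{\sigma_1(z):\psi_z(w)>0\}$. We have found weights $y_S\ge0$, $S\in\mathcal F$, with
\begin{equation}\label{eq:frac}
\sum_{S\ni j}y_S=1\qquad\text{for every }j\in[K].
\end{equation}
By Carath\'eodory's theorem for cones, we may assume that at most $K$ weights are positive. Put $\nu=\sum_Sy_S$. Summing \eqref{eq:frac} over $j$ gives $K\le m\nu$. By (S2), the set $T=\sigma_2(w)$ meets every member of $\mathcal F$. Hence
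\[
m\ge|T|=\sum_Sy_S|S\cap T|\ge\nu ,
\]
and $K\le m^2$.

If $\sigma_1=\sigma_2$, any two members of $\mathcal F$ intersect, because their centers are within $\lambda$ of each other. Now choose $T\in\mathcal F$ with $y_T\ge\nu/K\ge1/m$. Then
\[
|T|=\sum_Sy_S|S\cap T|\ge\nu+(|T|-1)/m .
\]
Since $|T|\le m$, this gives $\nu\le m-1+1/m$, so $K\le m^2-m+1$. \qed

\section{Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

In the rest of the proofs, put
\[
\eta=\{M/(n\eps^2)\}^{1/2}.
\]
Let $\bar\mu\in V$ be the population least squares fit on the cube $Q$. The next lemma is standard.

\begin{lemma}\label{lem:ls}
Uniformly over $P\in\mathcal P$ and $Q$, we have $\|\bar\mu-\mu\|_Q\le Ch^\beta$ and
\[
\Pr(\|\hat\mu^{(s)}-\bar\mu\|_Q>t)\le C\exp(-\kappa nh^pt^2),\qquad0<t\le1 .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the vector of monomials of degree less than $\beta$, in coordinates that map $Q$ to the unit cube. The normal equations for treatment $j$ have matrix and right side
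\[
h^{-p}\E[\mathbf 1\{X\in Q,A=j\}\Psi\Psi^T]\quad\text{and}\quad h^{-p}\E[\mathbf 1\{X\in Q,A=j\}\Psi Y].
\]
By Assumption~\ref{asp:bd}, the eigenvalues of the matrix lie in $[\kappa,C]$. So the population fit is a linear operator that is bounded in the supremum norm. It reproduces polynomials of degree less than $\beta$, and Taylor's theorem gives the first bound.

Each entry of the empirical equations is an average of $n$ independent terms whose size and variance are at most $Ch^{-p}$. On a neighborhood of fixed radius around the population entries, the solution is a Lipschitz function of the entries. Bernstein's inequality gives the second bound.
\end{proof}

Let $1/h$ be the smallest positive integer for which the bias bound in Lemma~\ref{lem:ls} is at most $a$. There are then $h^{-p}\asymp M$ cubes. The variable $Z_Q=a^{-1}\max_s\|\hat\mu^{(s)}-\bar\mu\|_Q$ satisfies
\begin{equation}\label{eq:tail}
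\Pr(Z_Q>z)\le C\exp(-\kappa z^2/\eta^2),\qquad0<z\le1 .
\end{equation}
Always $\|\hat\mu^{(1)}-\hat\mu^{(2)}\|_Q\le2aZ_Q$. If $Z_Q\le1$, then also $\|\hat\mu^{(s)}-\mu\|_Q\le2a$. Since $\mu_{(1)}\ge1$, any $j$ with $\mu_j(x)\le\mu_{(1)}(x)+10a$ belongs to $\phi^*(x)$.

\medskip\noindent\emph{Part (a).} Consider Protocol I on the event $Z_Q\le1$. The lists overlap throughout $Q$ by Proposition~\ref{prop:group}. Each listed $j$ has $\hat\mu_j^{(s)}\le\min_i\hat\mu_i^{(s)}+4a$, and hence $\mu_j\le\mu_{(1)}+8a$. So there is no failure in $Q$.

This leaves the symmetric case with $m(m+1)/2<k\le D^{\sym}(m)$. Restrict a symmetric selector to a face, which by (S1) gives one on $\Delta_k$. Apply it to the weights
\[
w_j\ \propto\ \big(4a-\hat\mu_j^{(s)}(x)+\min_i\hat\mu_i^{(s)}(x)\big)_+ .
\]
The normalizing sum is at least $4a$, so the weights of the two studies differ by at most $CZ_Q$. If $Z_Q\le\min(1,\lambda/C)$, then (S2) gives overlap, and (S1) gives near-optimality as before.

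In all cases, \eqref{eq:tail} and a union bound give $R^{\one}\le Ce^{-\kappa/\eta^2}$ and $R^{\all}\le CMe^{-\kappa/\eta^2}$. These imply the upper bounds in (a).

\medskip\noindent\emph{Part (b).} Consider Protocol II. By maximality of $\mathcal G$, the lowest score is at most $2a$. By Proposition~\ref{prop:rank}, every returned model $g$ has $\|g-\hat\mu^{(s)}\|_Q\le3a$. If $Z_Q\le1$, then $\|g-\mu\|_Q\le5a$, so all treatments listed in $Q$ are near-optimal.

The two score vectors differ by at most $2aZ_Q$. By Proposition~\ref{prop:rank}, a failure anywhere in $Q$ therefore requires
\begin{equation}\label{eq:bad}
Z_Q>1\qquad\text{or}\qquad W(u^{(1)})\le12aZ_Q/\lambda .
\end{equation}
Condition on both samples, which fixes $Z_Q$, and let $q=\dim V$. A volume comparison shows that at most $7^q$ members of $\mathcal G$ lie within $3a$ of $\hat\mu^{(1)}$. Suppose $W(u^{(1)})\le za$ with $0\le z<1$. Then these members include distinct $g_0,\dots,g_D$ with
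\[
u^{(1)}_{g_i}\in[u^{(1)}_{g_0},\,u^{(1)}_{g_0}+za],\qquad i=1,\dots,D.
\]
For a fixed tuple, conditioning on $\xi_{g_0}$ shows that this has probability at most $z^D$. Hence $W(u^{(1)})\le za$ has conditional probability at most $7^{q(D+1)}z^D$. This bound is trivially true for $z\ge1$ as well.

It follows that \eqref{eq:bad} has probability at most
\[
C\,\E\min(Z_Q,1)^D=C\int_0^1Dz^{D-1}\Pr(Z_Q>z)\,dz\le C\eta^D .
\]
Thus $R^{\one}\le C\eta^D$ and $R^{\all}\le CM\eta^D$, which give the upper bounds in (b). \qed

\section{Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

The first lemma shows that exceeding the capacity forces failure somewhere on a simplex. For $\theta\in\Delta_K$ with $K\le k$, set $\theta_j=0$ for $j>K$.

\begin{lemma}\label{lem:obstruct}
Let $K=D+1\le k$. For each $\theta\in\Delta_K$, let $S_1,S_2$ be independent random nonempty subsets of $[k]$ of size at most $m$, with laws continuous in $\theta$. In the symmetric case, let them have the same law. Then for some $\theta$,
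\[
\Pr\nolimits_\theta\big(S_1\cap S_2=\emptyset,\ \text{or }\theta_j=0\text{ for some }j\in S_1\cup S_2\big)\ge4^{-k}.
\]
\end{lemma}

\begin{proof}
Suppose not. Put $U_{s,S}=\{\theta:\Pr_\theta(S_s=S)>2^{-k}\}$. For each $s$, these relatively open sets cover $\Delta_K$, because there are fewer than $2^k$ possible lists. Our supposition has two consequences. If $\theta\in U_{s,S}$, then $\theta_j>0$ for all $j\in S$. If $U_{1,S}\cap U_{2,T}\ne\emptyset$, then $S\cap T\ne\emptyset$, by independence.

By the Lebesgue number lemma there is a $\lambda\in(0,1]$ such that, for all $w$ and $s$, the closed sup-norm ball of radius $\lambda$ about $w$ in $\Delta_K$ lies in some $U_{s,S}$. Let $\sigma_s(w)$ be the first such $S$ in a fixed order. Each $S$ qualifies on an open set of $w$, so $\sigma_s$ is Borel. In the symmetric case $\sigma_1=\sigma_2$.

If $w_j<\lambda$, the ball about $w$ contains a point whose $j$th coordinate is zero. Hence $j\notin\sigma_s(w)$, which gives (S1) and $\sigma_s(w)\subseteq[K]$. If $\|w-w'\|_\infty\le\lambda$, then $w'\in U_{1,\sigma_1(w)}\cap U_{2,\sigma_2(w')}$, which gives (S2). We have built a selector on $\Delta_{D+1}$, contrary to the definition of $D$.
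\end{proof}

A protocol might arrange for its failures in different subgroups to occur together, and so beat the union bound. The next lemma shows that when $D\ge3$ this gains at most a constant factor.

\begin{lemma}\label{lem:sum}
Let $\Omega\subset\R^D$ be a convex body with $D\ge3$, let $J\ge1$, and let $\gamma,\delta\in(0,1]$. Let $r:\Omega^J\to[0,1]$ be $(1/\delta)$-Lipschitz in the Euclidean norm. Suppose that $\max_{\theta_l\in\Omega}r(\theta_1,\dots,\theta_J)\ge\gamma$ for every $l$ and every value of the other blocks. Then, under the uniform probability measure,
\[
\int r\ge\kappa\min(1,J\delta^D),
\]
where $\kappa>0$ depends only on $\Omega$ and $\gamma$.
\end{lemma}

\begin{proof}
We may assume $\int r\le\gamma^2/16$. Put $\Phi=r^2\le r$. Fix $l$, and consider the slices on which only $\theta_l$ varies. Call a slice \emph{light} if the mean of $\Phi$ on it is at most $\gamma^2/8$. By Markov's inequality, the light slices have probability at least $1/2$.

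Each slice contains a point where $r\ge\gamma$, and $\Phi\ge\gamma^2/4$ within distance $\gamma\delta/2$ of that point. By convexity, this neighborhood has measure at least $\kappa\delta^D$ in $\Omega$. On a light slice, $\Phi$ therefore exceeds its mean by at least $\gamma^2/8$ on a set of measure at least $\kappa\delta^D$. Inequality \eqref{eq:sobolev} gives
\[
\int\|\nabla_{\theta_l}\Phi\|_2^2\,d\theta_l\ge\kappa\delta^{D-2}\qquad\text{on every light slice.}
\]
Integrate over the other blocks and sum over $l$. Since $\|\nabla\Phi\|_2\le2r/\delta$ almost everywhere,
\[
\kappa J\delta^{D-2}\le\int\|\nabla\Phi\|_2^2\le4\delta^{-2}\int r .\qedhere
\]
\end{proof}

\noindent\emph{The hard family.} Fix a smooth function $\chi:\R^p\to[0,1]$ that is supported in $(0,1)^p$ and equals one on $[1/4,3/4]^p$. Divide $[0,1]^p$ into $J=N^p$ equal cubes, where $N=\lfloor(\kappa_0/\eps)^{1/\beta}\rfloor$. Let $\chi_l$ be the rescaled copy of $\chi$ on cube $l$. Call the corresponding copy of $[1/4,3/4]^p$ the \emph{core} of that cube.

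For $2\le K\le k$ and $\theta\in\Delta_K^J$, define $P_\theta$ as follows. The variables $X$ and $A$ are independent and uniform, $Y\in\{0,3\}$, and
\begin{equation}\label{eq:family}
\mu_j(x)=\frac32-2K\eps\sum_{l=1}^J\theta_{lj}\chi_l(x).
\end{equation}
The H\"older constant of $\mu_j$ is at most $C\eps N^\beta\le C\kappa_0$. Choose $\kappa_0$ small, and then $\eps_0\le\min\{\kappa_0,1/(4k)\}$. Then $P_\theta\in\mathcal P$ and $J\asymp M$.

On core $l$ we have $\mu_{(1)}\le3/2-2\eps$, because $\max_j\theta_{lj}\ge1/K$. Hence $(1+\eps)\mu_{(1)}<3/2-\eps/2$, and
\begin{equation}\label{eq:support}
\phi^*(x)\subseteq\{j:\theta_{lj}>1/(4K)\}\qquad\text{for $x$ in core }l.
\end{equation}
The probabilities $\mu_j/3$ lie in $[1/3,1/2]$. So the Kullback--Leibler divergence between the laws of the two samples satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_\theta^{2n},P_{\theta'}^{2n})\le Cn\eps^2J^{-1}\|\theta-\theta'\|_2^2\le C\eta^{-2}\|\theta-\theta'\|_2^2 .
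\end{equation}

\medskip\noindent\emph{Part (b).} Take $K=D+1$, and identify $\Delta_K$ isometrically with a convex body in $\R^D$. Since $m\ge2$, Theorem~\ref{thm:cap} gives $D\ge3$. Fix a protocol and a value of its seed. For $x$ in core $l$, define the random loss
\[
f_x(\theta)=\max\Big[\mathbf 1\{\hat\phi_1(x)\cap\hat\phi_2(x)=\emptyset\},\ \max_{j\in\hat\phi_1(x)\cup\hat\phi_2(x)}(1-4K\theta_{lj})_+\Big].
\]
By \eqref{eq:support}, $f_x(\theta)$ is at most the indicator of $F(x)$ under $P_\theta$. For fixed lists, it is $4K$-Lipschitz in $\theta$. So is $\max_lf_{x_l}(\theta)$, where $x_l$ is the center of cube $l$. With the seed still fixed, put
\[
r_x(\theta)=\E_\theta f_x(\theta),\qquad r(\theta)=\E_\theta\max_lf_{x_l}(\theta).
\]
By \eqref{eq:kl} and Pinsker's inequality, both functions have Lipschitz constant at most $4K+C/\eta$. They are therefore $(1/\delta)$-Lipschitz with $\delta=\kappa\min(\eta,1)\le1$.

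Fix all blocks except $\theta_l$. Given the seed, the two lists at $x$ are independent, and their laws are continuous in $\theta_l$. For a symmetric protocol the two laws coincide. Lemma~\ref{lem:obstruct} gives $\max_{\theta_l}r_x\ge4^{-k}$ for each $x$ in core $l$. Since $r\ge r_{x_l}$, also $\max_{\theta_l}r\ge4^{-k}$.

Apply Lemma~\ref{lem:sum} to $r$. Apply it also, with a single block, to $r_x$ as a function of $\theta_l$, and integrate over the other blocks. This gives
\[
\int r\,d\theta\ge\kappa\min(1,J\eta^D),\qquad\int r_x\,d\theta\ge\kappa\min(1,\eta^D).
\]
The constants do not depend on the seed, so we may average over it. The cores have total probability $2^{-p}$. Therefore
\[
\sup_{P\in\mathcal P}R^{\all}(P)\ge\kappa\min(1,M\eta^D),\qquad\sup_{P\in\mathcal P}R^{\one}(P)\ge\kappa\min(1,\eta^D).
\]
For $\rho_0<\kappa$, these are the lower bounds in (b).

\medskip\noindent\emph{Part (a).} Take $K=2$, and draw the $\theta_l$ independently and uniformly from the two vertices of $\Delta_2$. By \eqref{eq:support}, any nonempty list of near-optimal treatments at a point of core $l$ identifies $\theta_l$.

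Condition on the seed, the private randomness, and the covariates and treatments of study 1. Let $n_l$ be the number of its observations in cube $l$. The cubes are now independent testing problems. By the Bretagnolle--Huber inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ \citep[Lemma~2.6]{tsybakov}, the Bayes error for $\theta_l$ is at least $\frac14\exp(-Cn_l\eps^2)$.

At least half of the cubes have $n_l\le2n/J$, and their Bayes errors are at least $\zeta=\frac14\exp(-C/\eta^2)$. The best probability of identifying all the $\theta_l$ is the product of the separate Bayes success probabilities. Hence
\[
\sup_{P\in\mathcal P}R^{\one}(P)\ge2^{-p-1}\zeta,\qquad\sup_{P\in\mathcal P}R^{\all}(P)\ge1-(1-\zeta)^{J/2}\ge\tfrac14\min(1,J\zeta).
\]
For small $\rho_0$, these are the lower bounds in (a). We used neither the length of the lists nor their overlap. \qed

\medskip\noindent\emph{The remark on $m=1$.} Here $D=1$. In the proof of Lemma~\ref{lem:sum}, $\Phi$ varies by at least $\gamma^2/8$ on a light slice, so $\int|\partial_l\Phi|\,d\theta_l\ge\kappa$ there. Summing over $l$ gives
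\[
\kappa J\le\sqrt J\int\|\nabla\Phi\|_2\le2\sqrt J\,\delta^{-1}\int r .
\]
The argument for part (b) then yields $\sup_PR^{\all}(P)\ge\kappa\min(1,\sqrt M\,\eta)$, which is the stated bound.

\section{Proof of Theorem~\ref{thm:noseed}}

Use \eqref{eq:family} with $J=1$ and $\chi_1\equiv1$. The means are constant and $\eps\le1/(4k)$, so $P_\theta\in\mathcal P$, and \eqref{eq:support} holds at every $x$. There is no seed, so the two lists are independent. With $K=D+1$, Lemma~\ref{lem:obstruct} gives the bound $4^{-k}$.

Now take $K=k$. Let $q_{sj}(\theta)=\Pr_\theta\{j\in\hat\phi_s(x)\}$. These functions are continuous, and $\sum_jq_{sj}\le m$. Let $\pi=1-\sup_\theta\Pr_\theta\{F(x)\}$. Success requires a common treatment $j$ with $\theta_j>0$. So for every $\theta$,
\[
\pi\le\sum_{j:\theta_j>0}q_{1j}(\theta)q_{2j}(\theta)\le m\max_{j:\theta_j>0}q_{1j}(\theta).
\]
The closed sets $\{\theta:q_{1j}(\theta)\ge\pi/m\}$ thus satisfy the KKM condition. At a common point, $k\pi/m\le\sum_jq_{1j}\le m$. Hence $\pi\le m^2/k$. \qed

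\end{document}
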